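\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\Rob}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Sh}{\mathsf{Stab}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\nac}{\mathsf{nac}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}

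\title{A Bogolyubov theorem for quantum states\\ with polylogarithmically many convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much magic survives when an odd number $k$ of arbitrary $n$-qubit states are convolved, that is, when their Pauli expectation values are multiplied. We show that the robustness of magic of the result is at most $2^{Cn2^{-k^c}}$, and at most $1+2^{-k}$ once $k\geq(\log 4n)^C$, where $c,C>0$ are universal constants. So polylogarithmically many convolutions bring any states, pure or mixed, within trace distance $2^{-k}$ of a mixture of stabilizer states. We prove the analogous statement for compositions of PPT Pauli channels. The proof uses the polynomial Freiman--Ruzsa theorem to show that a sum of polylogarithmically many independent sources on $\FF_2^m$ of linear min-entropy is, up to exponentially small error, a convex combination of affine sources of nearly the same entropy rate. We also prove a conjecture of Arunachalam and Dutt on anticommuting Paulis in sets of small doubling.
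\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Classical structure theorems.} Additive combinatorics offers two kinds of conclusions. An \emph{inverse theorem} finds one structured object that correlates with a given set or function. The polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao~\cite{GGMT} is of this kind. A \emph{Bogolyubov theorem} says that a sum of several copies of the object is itself structured. For example, if $A\subseteq\FF_2^m$ has density $\alpha$, then $A+A+A+A$ contains a subspace of codimension $O(\log^4(2/\alpha))$~\cite{San}. The exponent was recently lowered to $3$~\cite{Fei,HKL}, and to $2$ with more summands~\cite{HKL,PRS}. The polynomial Bogolyubov conjecture asks for exponent $1$ with a bounded number of summands.

\paragraph{Quantum structure theorems.} Let $W_x$, for $x\in\FF_2^{2n}$, be the $n$-qubit Pauli operators, and write $a_\rho(x)=\Tr(\rho W_x)$. For odd $k$, the \emph{convolution} of states $\rho_1,\dots,\rho_k$ is the state
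\begin{equation}\label{eq:conv}
\rho_1\boxtimes\cdots\boxtimes\rho_k=2^{-n}\sum_{x\in\FF_2^{2n}}a_{\rho_1}(x)\cdots a_{\rho_k}(x)\,W_x .
\end{equation}
Up to a transposition, this is the convolution of Bu, Gu and Jaffe~\cite{BGJ2}, which applies a CNOT circuit to the $k$ registers and keeps one of them.

Arunachalam and Dutt~\cite{AD} defined the Gowers-$3$ norm of a pure state $\psi=\ket{\psi}\bra{\psi}$. Its eighth power equals $\Tr(\psi\cdot\psi^{\boxtimes3})$. They proved that if this number is at least $\gamma$, then $\psi$ has fidelity $\poly(\gamma)$ with a stabilizer state (see also~\cite{BvDH,MT}). This inverse theorem underlies much recent work on testing and learning~\cite{BCDG}. However, it examines the convolution through a single observable, namely $\psi$, and for most states $\gamma$ is exponentially small. Several problems raised in~\cite{AD}, such as stabilizer coverings and shadow tomography, concern arbitrary states, including mixed ones. For these one would like a conclusion of the second kind:
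\begin{center}
\emph{Is the convolution of a few arbitrary states close to a mixture of stabilizer states?}
\end{center}
The quantum central limit theorem~\cite{BGJ1,BGJ2} gives such a statement for $\rho^{\boxtimes k}$ as $k\to\infty$. Its rate depends on the ``magic gap'' of $\rho$, which can be arbitrarily small.

\subsection{Main result}
We answer the question with polylogarithmically many factors. Let $\Sh$ be the set of pure $n$-qubit stabilizer states. The \emph{robustness of magic}~\cite{HC} of a state is
$$
\Rob(\rho)=\min\Big\{\sum_j|c_j| \;:\; \rho=\sum_jc_j\ket{\phi_j}\bra{\phi_j},\ \ket{\phi_j}\in\Sh,\ c_j\in\mathbb{R}\Big\}.
$$
It equals $1$ exactly for mixtures of stabilizer states, and every $\rho$ is within trace distance $\Rob(\rho)-1$ of such a mixture. All logarithms are to base $2$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every odd $k$ and all $n$-qubit states $\rho_1,\dots,\rho_k$,
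$$
\log\Rob(\rho_1\boxtimes\cdots\boxtimes\rho_k)\leq Cn\,2^{-k^c}.
$$
If moreover $k\geq(\log4n)^C$, then $\Rob(\rho_1\boxtimes\cdots\boxtimes\rho_k)\leq1+2^{-k}$.
\end{theorem}

The states may be mixed and may differ from each other. The first bound says that the magic per qubit decays at a rate that depends on neither the states nor $n$. Table~\ref{tab} compares the theorem with earlier results. It does not subsume the inverse theorem of~\cite{AD}, which is dimension-free already at $k=3$.

\begin{table}[h]
\small\centering
\begin{tabular}{|c|c|c|c|}
\hline
&Inputs&Factors $k$&Conclusion\\\hline
\cite{AD,BvDH,MT}&one pure state&$3$&stabilizer fidelity $\geq\poly(\Tr(\psi\cdot\psi^{\boxtimes3}))$\\\hline
\cite{BGJ1,BGJ2}&one state&depends on the gap&close to a stabilizer mixture\\\hline
Section~\ref{sec:warm}&arbitrary&$2n+1$&$\Rob=1$\\\hline
\emph{Theorem~\ref{thm:main}}&arbitrary&$\geq(\log4n)^C$&$\Rob\leq1+2^{-k}$\\\hline
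\emph{Theorem~\ref{thm:main}}&arbitrary&any&$\log\Rob\leq Cn2^{-k^c}$\\\hline
\end{tabular}
\caption{Stabilizer structure in the convolution of $k$ states on $n$ qubits, for odd $k$.}\label{tab}
\end{table}

Theorem~\ref{thm:main} follows from a statement about noise. A channel is \emph{PPT} if its Choi state has positive partial transpose. A \emph{stabilizer measurement channel} measures all $n$ qubits in a stabilizer basis and then applies a fixed Pauli operator.

\begin{theorem}\label{thm:channels}
There are universal constants $c,C>0$ such that every composition of $k$ PPT Pauli channels on $n$ qubits is a real linear combination of stabilizer measurement channels, with coefficients satisfying $\log\sum_j|c_j|\leq Cn2^{-k^c}$. If $k\geq(\log4n)^C$, one can take $\sum_j|c_j|\leq1+8^{-k}$.
\end{theorem}

In the second case the composition is $8^{-k}$-close to an entanglement-breaking channel in diamond norm. Powers of a fixed unital PPT channel are known to become entanglement breaking eventually~\cite{KMP,RJP}. For Pauli channels in dimension $d=2^n$, we get closeness after $(\log\log d)^{O(1)}$ steps, even if every step is different.

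The core of both theorems is classical.

\begin{theorem}\label{thm:sums}
For every $\eta\in(0,1)$ there are constants $C,m_0$ with the following property. Let $m\geq m_0$ and $k\geq(\log m)^C$, and let $X_1,\dots,X_k\in\FF_2^m$ be independent, each with min-entropy at least an integer $h$. Then the law of $X_1+\dots+X_k$ is $2^{-10m}$-close in total variation to a convex combination of uniform distributions on affine subspaces of dimension at least $h-\eta m$.
\end{theorem}

Chattopadhyay and Liao~\cite{CL} proved a statement of this type for two sources, under a small doubling assumption. The closest work without such an assumption is the rapid mixing theorem of~\cite{LEE}. There, a large subset of any set comes within $m/R$ bits of filling its span after $O(\log R)$ doublings, so with $\poly(R)$ summands. The corresponding step of our proof uses $(\log R)^{O(1)}$ summands.

Theorem~\ref{thm:main} has the following consequences for a single state.

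\begin{corollary}\label{cor:apps}
Let $k\geq(\log4n)^C$ be odd, let $\rho$ be an $n$-qubit state and let $\varepsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item Every Hermitian $O$ satisfies $|\Tr(O\rho^{\boxtimes k})|\leq(1+2^{-k})\max_{\ket\phi\in\Sh}|\bra\phi O\ket\phi|$.
\item The Paulis with $|a_\rho(x)|\geq\varepsilon$ are covered, up to sign, by $O(n\varepsilon^{-k})$ stabilizer groups.
\item There exists a string of $\poly(n)(2/\varepsilon)^{2k}$ bits from which every $a_\rho(x)$ can be computed to within $\varepsilon$, classically and in time polynomial in the length of the string.
\end{enumerate}
\end{corollary}

Item $(i)$ is an inverse theorem for all observables. Items $(ii)$ and $(iii)$ are existence statements, and their bounds are quasipolynomial for $\varepsilon=1/\poly(n)$. For comparison, King, Gosset, Kothari and Babbush~\cite{KGKB} obtain $n^{O(1/\varepsilon^2)}$ and ask about this range of $\varepsilon$. Their conjectured fractional covering of size $O(\varepsilon^{-2})$ was disproved in~\cite{SLH}.

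\subsection{A warm up result}\label{sec:warm}
We first explain why $2n+1$ factors always give an exact stabilizer mixture. Convolving with two states is a PPT Pauli channel (Fact~\ref{fact:conv}). The noise of such a channel has min-entropy at least $n$, so it is a mixture of uniform distributions on pairs $\{y,y+x\}$. Each pair dephases the Pauli $W_x$, which makes one qubit classical. The PPT property passes to the remaining qubits (Lemma~\ref{lem:ppt}), so $n$ channels make all the qubits classical. Lemma~\ref{lem:rec}$(b)$ is the formal statement.

To do better, we must dephase a constant fraction of the qubits at once. There are three obstacles.
\begin{enumerate}[(i)]
\item The noise may live on $2^n$ of the $4^n$ Paulis. At this density, the Bogolyubov theorems quoted above are vacuous.
\item Iterating PFR reduces the missing entropy by a constant factor each time the number of summands doubles. Removing all of it in this way takes $\poly(n)$ summands.
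\item Different channels may concentrate on different subspaces. Moreover, any discarded part must have exponentially small mass, since its robustness can be exponentially large.
\end{enumerate}

\subsection{Expansion, sums of sources and Pauli channels}
\paragraph{Spread distributions mix.} Call a distribution \emph{spread} if each affine subspace of codimension $r$ has mass $2^{-\Omega(r)}$. Suppose that a step $X$ from such a distribution often stays inside a small set. On this event we obtain a variable $Y$ that says little about $X$, although its conditional law is invariant under adding $X$. Taking sums and fibres of copies of $Y$ preserves the invariance and at most doubles the information about $X$. We find a sequence of these operations that gives a variable close to uniform on a subspace, and whose cost in information is nearly optimal. Then $X$ must concentrate modulo that subspace, which contradicts spreadness. This gives small-set expansion, and hence mixing in polylogarithmically many steps (Section~\ref{sec:mix}).

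\paragraph{From spread distributions to arbitrary sources.} We cut all the sources into spread pieces, and refine the pieces until their subspaces span one common space many times over. Disjoint groups of pieces then have spread sums on that space, so the total sum mixes on it (Section~\ref{sec:sums}).

\paragraph{From sources to states.} Each application of Theorem~\ref{thm:sums} makes a quarter of the remaining qubits classical, so $O(\log n)$ rounds suffice (Section~\ref{sec:quantum}).

Several ingredients are borrowed. Sums, fibres and the characteristic-two symmetry in Lemma~\ref{lem:four} come from~\cite{GGMT}. Iterating the two operations is Ar{\i}kan's polarization~\cite{Ari}, which was previously combined with PFR in~\cite{ASSV}. Deducing mixing from non-concentration on subgroups is the strategy of Bourgain and Gamburd~\cite{BG}. The passage from expansion to mixing is a spectral profile argument~\cite{GMT}, and Lemma~\ref{lem:partition} is a subspace version of the density-restoring partition of~\cite{GPW}.

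\subsection{Discussion and open questions}
\textbf{Outlook.} Arunachalam and Dutt also made a conjecture about anticommuting Paulis in sumsets, which was compared with the polynomial Bogolyubov conjecture~\cite{AD}. We prove their conjecture in Appendix~\ref{app} by a short separate argument. In our view, the quantum counterpart of polynomial Bogolyubov is the first question below.

\textbf{Further questions.}
\begin{enumerate}
\item \textbf{Constantly many factors.} Is there a fixed odd $k$, perhaps $k=3$, for which every convolution is a stabilizer mixture? This would imply the polynomial Bogolyubov conjecture. Indeed, let $\psi$ be the uniform superposition over a set $A$ of density $\alpha$. Then $\psi^{\boxtimes k}$ is supported on $kA$ and, by Jensen's inequality, has overlap at least $\alpha^k$ with $\ket{+}^{\otimes n}$. A stabilizer state with both properties is supported on an affine subspace of $kA$ of density at least $\alpha^k$.
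\item \textbf{Exact mixtures.} For polylogarithmic $k$ we prove $\Rob\leq1+2^{-k}$, and not $\Rob=1$. Can the error be removed?
\item \textbf{Exponents and algorithms.} Our $C$ is large, and our decompositions are not efficient. Can they be sampled efficiently, given copies of the states?
\end{enumerate}

\section{Preliminaries}
\subsection{Notation and Fourier analysis}
We write $U_A$ for the uniform distribution on $A$, and $\nu*\nu'$ for the law of a sum of independent samples. A distribution has min-entropy at least $h$ if no point has mass above $2^{-h}$. For integer $h$, such a distribution is a mixture of distributions $U_A$ with $|A|=2^h$~\cite{CG}. For a distribution $\nu$ on an $\FF_2$-vector space $K$ and a character $\chi$ of $K$, let $\widehat\nu(\chi)=\Exp_{x\sim\nu}\chi(x)$.

\begin{fact}\label{fact:hyper}
Let $\nu$ be a distribution on $K$ and $M=\sum_\chi|\widehat\nu(\chi)|$. Then $\nu$ is a real combination of $U_K$ and uniform distributions on affine hyperplanes of $K$. The coefficients have $\ell_1$-norm at most $\min(2M,M^2)$, and they are nonnegative if $M\leq2$.
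\end{fact}
\begin{proof}
The density of $\nu$ with respect to $U_K$ is $(2-M)+\sum_{\chi\neq1}|\widehat\nu(\chi)|(1\pm\chi)$, where the sign is that of $\widehat\nu(\chi)$. Each $1\pm\chi$ is the density of an affine hyperplane. The $\ell_1$-norm is $\max(1,2M-3)$.
\end{proof}

\subsection{Entropy and results from additive combinatorics}
We use $\HH$, $\II$ and $\KL$ for entropy, mutual information and relative entropy. The Ruzsa distance of two random variables in $\FF_2^m$ is $d[Y;Z]=\HH(Y'+Z')-\frac12\HH(Y)-\frac12\HH(Z)$, where $Y',Z'$ are independent copies of $Y,Z$. Let $d[Z]=d[Z;Z]$.

\begin{theorem}[Entropic PFR, {\cite[Theorem~1.8]{GGMT}}]\label{thm:pfr}
For every random variable $Z$ in $\FF_2^m$ there is a subspace $H$ with $d[Z;U_H]\leq6d[Z]$.
\end{theorem}

Let $\pi$ be the quotient map by this $H$. Then $2d[Z;U_H]$ is the sum of the two nonnegative terms $\HH(Z+U_H)-\dim H=\HH(\pi Z)$ and $\HH(Z+U_H)-\HH(Z)\geq\dim H-\HH(Z)$. Hence
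\begin{equation}\label{eq:pfr}
\HH(\pi Z)\leq12d[Z],\qquad\codim H\geq m-\HH(Z)-12d[Z].
\end{equation}

\begin{lemma}[Entropic Balog--Szemer\'edi--Gowers, {\cite[Lemma~A.2]{GGMT}}]\label{lem:bsg}
Let $A,B\in\FF_2^m$ be jointly distributed and let $Z=A+B$. Then
$$
\Exp_{z\sim Z}d\big[(A|Z=z);(B|Z=z)\big]\leq3\II(A;B)+2\HH(Z)-\HH(A)-\HH(B).
$$
\end{lemma}

\subsection{Weyl operators and Pauli channels}
The Hermitian operators $W_x$ satisfy $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic form. We write $H^\perp$ for the symplectic complement of a subspace $H\leq\FF_2^{2n}$. A subspace $L$ is \emph{Lagrangian} if $L=L^\perp$.

\begin{fact}[\cite{FCY}]\label{fact:normal}
For every $H\leq\FF_2^{2n}$ there are a Clifford unitary and a division of the qubits into three blocks such that, after conjugation, $H$ consists of the Paulis that are arbitrary on the first block, diagonal on the second and trivial on the third.
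\end{fact}

We denote the size of the third block by $q(H)$. The normal form shows that
\begin{equation}\label{eq:q}
2q(H)=\dim(H+H^\perp)-\dim H,
\end{equation}
and that $H$ contains a Lagrangian subspace when $q(H)=0$.

A distribution $p$ on $\FF_2^{2n}$ defines the Pauli channel $\calN_p(\sigma)=\sum_yp(y)W_y\sigma W_y$, and $\calN_p\circ\calN_{p'}=\calN_{p*p'}$. The Pauli channels are exactly the channels that have every $W_x$ as an eigenvector. We call $p$ PPT if $\calN_p$ is PPT. The stabilizer measurement channels are those with $p=U_{y+L}$ for a Lagrangian $L$. Their outputs are always mixtures of stabilizer states.

\begin{fact}\label{fact:conv}
For any states $\rho,\rho'$, the map $\sigma\mapsto\sigma\boxtimes\rho\boxtimes\rho'$ is a PPT Pauli channel. In particular, \eqref{eq:conv} is a state for every odd $k$.
\end{fact}
\begin{proof}
The operators $2^{-n}W_y\rho W_y$ sum to the identity. So
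$$
\calN(\sigma)=2^{-n}\sum_y\Tr(\sigma W_y\rho W_y)\,W_y\rho'W_y
$$
is a measure-and-prepare channel, and therefore PPT. Expanding $\rho'$ in the Pauli basis gives $\calN(W_x)=a_\rho(x)a_{\rho'}(x)W_x$.
\end{proof}

\section{Spread distributions mix rapidly}\label{sec:mix}
Throughout this section, $\kappa\in(0,1]$.

\begin{definition}
A distribution $\nu$ supported on a coset of a subspace $H$ is \emph{$\kappa$-spread on $H$} if $\nu(B)\leq(|B|/|H|)^\kappa$ for every affine subspace $B$ of that coset.
\end{definition}

We prove the following two theorems.

\begin{theorem}[Small-set expansion]\label{thm:sse}
Let $\nu$ be $\kappa$-spread on $\FF_2^m$, and let $A\subseteq\FF_2^m$ have size $2^{m-D}$ with $D>0$. With $J=\lceil\log(2m/D)\rceil$, we have
$$
\Pr_{x\sim\nu,\ y\sim U_A}[x+y\in A]\leq2^{-\kappa D/(24J^{1+432/\kappa})}.
$$
\end{theorem}

\begin{theorem}[Mixing]\label{thm:mix}
There is $C=C(\kappa)$ such that, if $\nu$ is $\kappa$-spread on $\FF_2^m$, $R\geq4$ and $s\geq(\log R)^C$, then $\sum_\chi|\widehat\nu(\chi)|^s\leq2^{m/R}$.
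\end{theorem}

The proof of Theorem~\ref{thm:sse} has two steps. We first show that sums and fibres produce a variable with much missing entropy and small doubling. We then show that spreadness limits any such variable.

\subsection{Finding a polarized variable}
Consider pairs $\calZ=(Z,T)$, where $Z\in\FF_2^m$ and $T$ is side information. Define
$$
D(\calZ)=m-\HH(Z|T),\qquad d(\calZ)=\Exp_{t\sim T}d[Z|T=t].
$$
From independent copies $(Z_1,T_1)$ and $(Z_2,T_2)$, form the \emph{sum} and the \emph{fibre}
$$
\sS\calZ=\big(Z_1+Z_2,\,(T_1,T_2)\big),\qquad\sF\calZ=\big(Z_1,\,(T_1,T_2,Z_1+Z_2)\big).
$$
Words in $\sS,\sF$ act from right to left. By the chain rule, and since adding an independent variable cannot lower entropy,
\begin{equation}\label{eq:conserve}
D(\sS\calZ)+D(\sF\calZ)=2D(\calZ),\qquad0\leq D(\sS\calZ)\leq D(\calZ)\leq D(\sF\calZ)\leq m.
\end{equation}

\begin{lemma}\label{lem:four}
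Let $\Delta(\calZ)=D(\sS\sF\calZ)-D(\sF\sS\calZ)$. Then $\Delta(\calZ)\geq0$ and $d(\sS\sF\calZ)\leq3\Delta(\calZ)$.
\end{lemma}
\begin{proof}
Take four independent copies of $\calZ$. Let $Z_{ij}=Z_i+Z_j$ and $Q=(T_1,\dots,T_4,Z_1+\dots+Z_4)$. Up to relabelling the side information, $\sF\sS\calZ=(Z_{12},Q)$ and $\sS\sF\calZ=(Z_{13},(Z_{12},Q))$.

Permuting the copies shows that $Z_{12},Z_{13},Z_{23}$ have the same entropy given $Q$, and that each two of them have the same mutual information given $Q$. In particular,
$$
\Delta(\calZ)=\HH(Z_{13}|Q)-\HH(Z_{13}|Z_{12},Q)=\II(Z_{13};Z_{23}|Q)\geq0.
$$
For each value of $Q$, apply Lemma~\ref{lem:bsg} to $Z_{13}$ and $Z_{23}$, whose sum is $Z_{12}$, and then average over $Q$. The right side becomes $3\Delta(\calZ)$. Once $Z_{12}$ is fixed, $Z_{23}$ is a translate of $Z_{13}$, so the left side becomes $d(\sS\sF\calZ)$.
\end{proof}

Now let $(X,Y)$ be jointly distributed, with $Y\in\FF_2^m$. Let $Y_x$ denote $Y$ conditioned on $X=x$, with no side information. For a word $w$, define $D(w)=\Exp_{x\sim X}D(wY_x)$, and define $d(w)$ and $\Delta(w)$ in the same way. Equation~\eqref{eq:conserve} and Lemma~\ref{lem:four} are linear, so they also hold for these averages.

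\begin{lemma}\label{lem:polar}
Suppose that $m-\HH(Y|X)\geq D>0$. Let $J=\lceil\log(2m/D)\rceil$ and $\lambda\geq1$. Then some word $w$ satisfies
$$
D(w)-\lambda d(w)\geq\frac{2^{|w|}D}{8J^{1+12\lambda}}.
$$
\end{lemma}
\begin{proof}
We first take fibres only. Let $M_j=2^{-j}D(\sF^j)$. Then $M_0\geq D$ and $M_J\leq2^{-J}m\leq M_0/2$. By~\eqref{eq:conserve}, $M_j-M_{j+1}=2^{-j-1}D(\sS\sF^j)\geq0$. So for some $j<J$,
\begin{equation}\label{eq:j}
D(\sS\sF^j)\geq2^jM_0/J\geq D(\sF^j)/J.
\end{equation}

We continue from $\sF^j$ with a uniformly random word $v$ of length $i$. Set
$$
E_i=\Exp_vD(\sS v\sF^j),\qquad I_i=\Exp_v\Delta(v\sF^j).
$$
For any word $u$, \eqref{eq:conserve} gives $D(\sS\sS u)+D(\sS\sF u)=2D(\sS u)+\Delta(u)$. Therefore $E_{i+1}=E_i+I_i/2$. On the other hand, \eqref{eq:conserve} and~\eqref{eq:j} give
$$
E_i\leq\Exp_vD(v\sF^j)=D(\sF^j)\leq JE_0.
$$
Hence there is a first $i$ with $I_i\leq E_i/(6\lambda)$, and it satisfies $(1+\frac1{12\lambda})^i\leq J$. Since $\log(1+t)\geq t$ on $[0,1]$, we get $2^i\leq J^{12\lambda}$.

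Let $w=\sS\sF v\sF^j$, which has length $i+j+2$. By Lemma~\ref{lem:four} and~\eqref{eq:conserve}, we have $D(w)\geq D(\sF\sS v\sF^j)\geq D(\sS v\sF^j)$ and $d(w)\leq3\Delta(v\sF^j)$. Thus
$$
\Exp_v\big[D(w)-\lambda d(w)\big]\geq E_i-3\lambda I_i\geq\frac{E_0}2\geq\frac{2^jD}{2J}=\frac{2^{|w|}D}{8J\,2^i},
$$
and some choice of $v$ does at least as well as the average.
\end{proof}

\subsection{Using spreadness}
Let $\nu$ and $A$ be as in Theorem~\ref{thm:sse}, and write the probability there as $2^{-\ell}$. We may assume that it is positive. Let $(X,Y)$ have the law $\nu\otimes U_A$ conditioned on $X+Y\in A$. Then $\KL((X,Y)\,\|\,\nu\otimes U_A)=\ell$. Also, $Y_x$ is uniform on $A\cap(A+x)$, so its law is invariant under adding $x$.

\begin{lemma}\label{lem:upper}
For this pair $(X,Y)$, every word $w$ satisfies $\kappa D(w)-36d(w)\leq3\cdot2^{|w|}\ell$.
\end{lemma}
\begin{proof}
Let $N=2^{|w|}$, and let $Y^{(1)},\dots,Y^{(N)}$ be copies of $Y$ that are independent given $X$. Applying the operations of $w$ to these copies gives a pair $(Z,T)$ whose law given $X=x$ is $wY_x$. This pair is a function of the copies alone. By the chain rule, the relative entropy of $(X,Y^{(1)},\dots,Y^{(N)})$ from $\nu\otimes U_A^{\otimes N}$ is at most $N\ell$. By data processing,
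\begin{equation}\label{eq:info}
\KL(X\,\|\,\nu)+\II(X;Z,T)\leq N\ell.
\end{equation}
Moreover,
\begin{equation}\label{eq:invariant}
(Z+X,T,X)\ \text{has the same law as}\ (Z,T,X).
\end{equation}
This follows by induction on $|w|$. For a sum we shift $Z_1$ by $X$, and for a fibre we shift both $Z_1$ and $Z_2$.

Let $H_{x,t}$ be the subspace that Theorem~\ref{thm:pfr} assigns to $(Z\,|\,X=x,T=t)$. It depends on $x$, so we cannot yet use the spreadness of $\nu$. To remove this dependence, let $X'$ be a copy of $X$ that is independent of $X$ given $(Z,T)$. Put $Q=(X',T)$ and $H=H_{X',T}$, and let $\pi$ be the quotient map by $H$. Since $(X',Z,T)$ has the same law as $(X,Z,T)$, \eqref{eq:pfr} gives
\begin{equation}\label{eq:H}
\HH(\pi Z|Q)\leq12d(w),\qquad\Exp\codim H\geq D(w)-12d(w).
\end{equation}

We claim that $\pi X$ has small entropy given $Q$. First,
$$
\II(Z+X;X|Q)\leq\II(Z+X;X,X'|T)=\II(Z+X;X|T)+\II(Z;X'|X,T)\leq2N\ell.
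$$
Here the first term equals $\II(Z;X|T)$ by~\eqref{eq:invariant}. The second is at most $\II(Z,X;X'|T)=\II(Z;X'|T)=\II(Z;X|T)$. Both are then bounded using~\eqref{eq:info}. Next, $\HH(\pi(Z+X)|Q,X)=\HH(\pi Z|Q,X)\leq12d(w)$. Since $\pi X=\pi Z+\pi(Z+X)$, we conclude that
\begin{equation}\label{eq:piX}
\HH(\pi X|Q)\leq\HH(\pi Z|Q)+\HH(\pi(Z+X)|Q)\leq24d(w)+2N\ell.
\end{equation}

Finally, each value of $Q$ fixes $H$, and every coset of $H$ has $\nu$-mass at most $2^{-\kappa\codim H}$. Apply data processing to $\pi$ for each value of $Q$ and average. This gives
$$
\kappa\Exp\codim H\leq\Exp\log\frac1{\nu(X+H)}\leq\HH(\pi X|Q)+\KL(X\,\|\,\nu)+\II(X;Q).
$$
As $\II(X;Q)\leq\II(X;Z,T)$, the last two terms sum to at most $N\ell$. Together with~\eqref{eq:H}, \eqref{eq:piX} and $\kappa\leq1$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sse}]
Since $Y\in A$, we have $m-\HH(Y|X)\geq D$. Take the word given by Lemma~\ref{lem:polar} with $\lambda=36/\kappa$. Lemma~\ref{lem:upper} then gives $3\ell/\kappa\geq D/(8J^{1+432/\kappa})$.
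\end{proof}

\subsection{From expansion to mixing}
\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Norms are taken with respect to the uniform distribution. Let $f_j$ be the density of $\nu^{*j}$, and define $r_j$ by $2^{r_j}=\|f_j\|_2^2=\sum_\chi|\widehat\nu(\chi)|^{2j}$. The sequence $r_j$ is nonincreasing and $r_0=m$. Put $\Lambda=(24/\kappa)\lceil\log4R\rceil^{1+432/\kappa}$. We show that, for some $c_\kappa>0$,
\begin{equation}\label{eq:decay}
r_j>m/R\quad\Longrightarrow\quad r_{j+1}\leq(1-c_\kappa/\Lambda)\,r_j.
\end{equation}
Then $r_j\leq m/R$ after $O_\kappa(\Lambda\log R)$ steps, which proves the theorem because $\log R\geq2$. Write $r=r_j$ and $f=f_j$.

Suppose first that $r\geq32\Lambda$. Let $g=f\cdot1[f>2^{r/2}]$. Since $\Exp f=1$, we have $\|f-g\|_2^2\leq2^{r/2}$, and the support of $g$ has density at most $2^{-r/2}$. Let $y$ be uniform and $y'=y+x$, with $x\sim\nu*\nu$. The distribution $\nu*\nu$ is $\kappa$-spread, and $r/2>m/(2R)$. So Theorem~\ref{thm:sse} shows that every subset $A$ of the support of $g$ satisfies
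$$
\Pr[y,y'\in A]\leq\theta\Pr[y\in A],\qquad\text{where }\theta=2^{-r/(2\Lambda)}.
$$
Integrating over the level sets of $g^2$ gives $\Exp\min(g(y),g(y'))^2\leq\theta\|g\|_2^2$. We also have $\Exp\max(g(y),g(y'))^2\leq2\|g\|_2^2$. By Cauchy--Schwarz,
$$
\|\nu*g\|_2^2=\Exp g(y)g(y')\leq\sqrt{2\theta}\,\|g\|_2^2.
$$
Hence $\|\nu*f\|_2\leq2^{r/4}+(2\theta)^{1/4}2^{r/2}\leq4\cdot2^{r/2-r/(8\Lambda)}$. It follows that $r_{j+1}\leq r+4-r/(4\Lambda)\leq r-r/(8\Lambda)$.

Suppose now that $r<32\Lambda$. Spreadness on hyperplanes gives $|\widehat\nu(\chi)|\leq\beta:=2^{1-\kappa}-1<1$ for all $\chi\neq1$. Therefore $2^{r_{j+1}-r}\leq1-(1-\beta^2)(1-2^{-r})$, and so
$$
r-r_{j+1}\geq(1-\beta^2)\min(r,1)/2\geq(1-\beta^2)\,r/(64\Lambda).
$$
This proves~\eqref{eq:decay} in both cases.
\end{proof}

\section{Sums of independent sources}\label{sec:sums}
In this section we prove a more general form of Theorem~\ref{thm:sums}, which allows fewer summands at the price of signed coefficients. Theorem~\ref{thm:sums} is the case $\kappa=\eta/3$, $R=2m$.

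\begin{theorem}\label{thm:sums2}
For every $\kappa\in(0,1)$ there are $C,m_0$ with the following property. Let $m\geq m_0$, $R\geq4$ and $k\geq(\log R)^C$. Let $\nu_1,\dots,\nu_k$ be distributions on $\FF_2^m$ with min-entropy at least an integer $h$. Then
$$
\nu_1*\dots*\nu_k=\sum_jc_jU_{P_j}+e,
$$
where the $P_j$ are affine subspaces of dimension at least $h-3\kappa m$, the measure $e\geq0$ has mass at most $2^{-10m}$, and $\sum_j|c_j|\leq2^{4m/R}$. If $R\geq2m$, then all $c_j\geq0$.
\end{theorem}

Let $s=\lceil(\log R)^{C(\kappa)}\rceil$, with $C(\kappa)$ from Theorem~\ref{thm:mix}, and set
$$
u=\lceil(32/\kappa)\log R\rceil,\qquad g=\lceil2u\log R\rceil,\qquad\tau=2sg.
$$
It suffices to treat $k=u\tau=(\log R)^{O_\kappa(1)}$, because convolving with further distributions preserves the conclusion. By convexity we may assume that $\nu_i=U_{A_i}$ with $|A_i|=2^h$.

\subsection{Spread pieces}
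\begin{lemma}\label{lem:partition}
Let $A$ lie in a coset of $H\leq\FF_2^m$. Then $A$ has a partition into sets $B_a$ such that each $U_{B_a}$ is $\kappa$-spread on a subspace $H_a\leq H$, and $\sum_a|H_a|^\kappa\leq(m+1)|H|^\kappa$.
\end{lemma}
\begin{proof}
Let $A'\neq\emptyset$ be the part of $A$ not yet used. Among the affine subspaces $P$ of the coset, choose one that maximizes $|A'\cap P|/|P|^\kappa$. Remove $B_a=A'\cap P$, and let $H_a$ be the subspace parallel to $P$. Maximality shows that $U_{B_a}$ is $\kappa$-spread on $H_a$. Comparing $P$ with the whole coset gives $(|H_a|/|H|)^\kappa\leq|B_a|/|A'|$. Over all steps, the right sides sum to at most $\sum_{t\leq|A|}1/t\leq m+1$.
\end{proof}

\begin{lemma}\label{lem:add}
If $\mu_i$ is $\kappa$-spread on $H_i$ for $i=1,2$, then $\mu_1*\mu_2$ is $\kappa$-spread on $H_1+H_2$.
\end{lemma}
\begin{proof}
Let $X_i\sim\mu_i$ be independent, and fix a coset of a subspace $K\leq H_1+H_2$. For $X_1+X_2$ to lie in it, $X_2$ must lie in a specific coset of $K+H_1$. This has probability at most $(|K+H_1|/|H_1+H_2|)^\kappa$. Given $X_2$, the variable $X_1$ must lie in a specific coset of $K$. This has probability at most $(|K|/|K+H_1|)^\kappa$. Multiplying the two bounds proves the lemma.
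\end{proof}

\subsection{Finding a common subspace}
A \emph{cell} is a product set $B_1\times\dots\times B_k$, together with subspaces $H_1,\dots,H_k\leq K$, such that each $U_{B_i}$ is $\kappa$-spread on $H_i$. Its \emph{weight} is $\prod_i|H_i|^\kappa$. The cell is \emph{balanced} if every $K'\leq K$ of codimension $r>m/R$ in $K$ satisfies
\begin{equation}\label{eq:balanced}
\sum_{i=1}^k\dim\big((H_i+K')/K'\big)\geq\tau r.
\end{equation}

\begin{lemma}\label{lem:cells}
For $m\geq m_0(\kappa)$, the set $A_1\times\dots\times A_k$ has a partition into balanced cells, in which the cells with $\dim K<h-2\kappa m$ cover at most a $2^{-10m}$ fraction of the points.
\end{lemma}
\begin{proof}
Start with $K=\FF_2^m$ and apply Lemma~\ref{lem:partition} to each $A_i$. The resulting cells have total weight at most $(m+1)^k2^{\kappa km}$.

Suppose that a cell violates~\eqref{eq:balanced} for some $K'$, and let $r_i=\dim((H_i+K')/K')$. For each $i$ with $r_i>0$, split $B_i$ along the $2^{r_i}$ cosets of $H_i\cap K'$ and apply Lemma~\ref{lem:partition} to each part. This divides the cell into cells with $K'$ in place of $K$. Since $\sum_ir_i<\tau r$, the total weight grows by a factor of at most
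$$
\prod_{i:\,r_i>0}(m+1)2^{r_i}\leq2^{\tau r}(m+1)^{\min(k,\tau r)}.
$$
Repeat until all cells are balanced. Along any chain of refinements the values of $r$ sum to at most $m$, so there are at most $R$ refinements. The logarithm of the final total weight is therefore at most
$$
\kappa km+k\log(m+1)+\tau m+\min(kR,\tau m)\log(m+1).
$$
Each of the last three terms is at most $\kappa km/6$. For the first of them this holds when $m$ is large. For the second, use $\tau=k/u\leq\kappa k/(32\log R)$. The same bound on $\tau$ handles the third when $R^2\geq m+1$. Otherwise the third is at most $k\sqrt{m+1}\log(m+1)$, which is small enough when $m$ is large.

So the total weight is at most $2^{3\kappa km/2}$. A cell has at most $\prod_i|H_i|$ points, which is at most $|K|^k$ times its weight. The cells with $\dim K<h-2\kappa m$ thus contain at most $2^{kh-\kappa km/2}$ of the $2^{kh}$ points. Finally, $\kappa k\geq\kappa u\geq20$.
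\end{proof}

\subsection{Putting the pieces together}
\begin{proof}[Proof of Theorem~\ref{thm:sums2}]
Let $e$ be the contribution of the exceptional cells in Lemma~\ref{lem:cells}. It remains to decompose $\mu=U_{B_1}*\dots*U_{B_k}$ for a balanced cell with $\dim K\geq h-2\kappa m$. After translating, we may assume that $B_i\subseteq H_i$ for all $i$.

We greedily choose $s$ disjoint groups of at most $g$ indices each, such that the span $V_j$ of the subspaces $H_i$ in group $j$ has codimension at most $m/R$ in $K$. Suppose that the current group has fewer than $g$ members and spans a subspace $K'$ of codimension $r>m/R$. At most $sg=\tau/2$ indices have been used, and each contributes at most $r$ to~\eqref{eq:balanced}. So some unused index contributes at least $\tau r/(2k)=r/(2u)$. Adding it multiplies the codimension by at most $1-1/(2u)$. Since $m(1-1/(2u))^g\leq m/R$, each group is completed within $g$ steps.

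Let $\mu_j$ be the convolution of the distributions $U_{B_i}$ in group $j$. By Lemma~\ref{lem:add}, it is $\kappa$-spread on $V_j$. Each character of $V_j$ has at most $2^{m/R}$ extensions to $K$. So Theorem~\ref{thm:mix} gives $\sum_\chi|\widehat\mu_j(\chi)|^s\leq2^{2m/R}$, where $\chi$ ranges over the characters of $K$. By H\"older's inequality,
$$
\sum_\chi|\widehat\mu(\chi)|\leq\sum_\chi\prod_{j=1}^s|\widehat\mu_j(\chi)|\leq2^{2m/R}.
$$
Fact~\ref{fact:hyper} now decomposes $\mu$ with coefficients of $\ell_1$-norm at most $2^{4m/R}$, and these are nonnegative if $R\geq2m$. The affine subspaces used have dimension at least $\dim K-1$, which is at least $h-3\kappa m$ when $m\geq1/\kappa$. Averaging over the cells completes the proof.
\end{proof}

\section{The Bogolyubov theorem for quantum states}\label{sec:quantum}
\subsection{PPT noise has entropy on the remaining qubits}
\begin{lemma}\label{lem:ppt}
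If $p$ is PPT, then $p(y+H)\leq2^{-q(H)}\,p(y+H+H^\perp)$ for all $H\leq\FF_2^{2n}$ and $y\in\FF_2^{2n}$.
\end{lemma}
\begin{proof}
Composing a channel with unitaries preserves the PPT property. So we may assume that $y=0$ and that $H$ is in the normal form of Fact~\ref{fact:normal}. Let $q=q(H)$. The Choi state of $\calN_p$ is the mixture of Bell states with weights $p$.

On both halves of this state, discard the first block and measure the second block in the computational basis. Keep the event that the two outcomes agree. These operations preserve positivity of the partial transpose. They leave an unnormalized state $\omega$ on the two copies of the third block, with
$$
\Tr\omega=p(H+H^\perp),\qquad\Tr(\omega\Phi)=p(H),
$$
where $\Phi$ is the maximally entangled state. The partial transpose of $\Phi$ is $2^{-q}$ times the swap operator, and the partial transpose of $\omega$ is positive. Hence $\Tr(\omega\Phi)\leq2^{-q}\Tr\omega$.
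\end{proof}

Let $K=H+H^\perp$, so that $K/H\cong\FF_2^{2q(H)}$. The lemma says that $p$, conditioned on any coset of $K$ and reduced modulo $H$, has min-entropy at least $q(H)$. We also need the following observation. If $H\leq H'\leq K$, then $H'+H'^\perp\leq K$, so~\eqref{eq:q} gives
\begin{equation}\label{eq:progress}
q(H')\leq q(H)-\tfrac12\dim(H'/H).
\end{equation}

\subsection{A recursion}
For a distribution $p$ on $\FF_2^{2n}$, let $\|p\|_*$ be the least value of $\sum_j|c_j|$ over all representations $p=\sum_jc_jU_{y_j+L_j}$ with Lagrangian $L_j$. This quantity is convex and translation invariant, so it does not increase under convolution with a distribution. For real $q\geq0$, define
$$
N(q,k)=\sup\big\{\|U_H*p_1*\dots*p_k\|_*\;:\;q(H)\leq q,\ \ p_1,\dots,p_k\text{ PPT}\big\}.
$$
It is nondecreasing in $q$ and nonincreasing in $k$, and $N(0,k)=1$. Let $C_1,m_0$ be the constants of Theorem~\ref{thm:sums2} for $\kappa=1/12$.

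\begin{lemma}\label{lem:rec}
The following bounds hold.
\begin{enumerate}[(a)]
\item $N(q,0)\leq8^q$.
\item $N(q,k)=1$ whenever $k\geq q$.
\item Let $q\geq m_0$, $R\geq4$ and $k_0=\lceil(\log R)^{C_1}\rceil$. Then
$$
N(q,k+k_0)\leq2^{8q/R}\,N(3q/4,k)+2^{-12q}.
$$
If $R\geq4q$, the factor $2^{8q/R}$ can be dropped.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $H$ with $q'=q(H)\in[1,q]$, and let $K=H+H^\perp$.

$(a)$ Apply Fact~\ref{fact:hyper} to the point mass at $0$ in $K/H$, for which $M=4^{q'}$. This expresses $U_H$ through cosets of subspaces $H'\supseteq H$ of codimension at most one in $K$, with $\ell_1$-norm at most $2\cdot4^{q'}\leq8^{q'}$. By~\eqref{eq:progress}, each integer $q(H')$ is zero.

$(b)$ Condition $p_1$ on a coset of $K$. Modulo $H$ it has min-entropy at least $1$, so it is a mixture of uniform distributions on pairs. Thus $U_H*p_1$ is a mixture of translates of distributions $U_{H'}$ with $H\leq H'\leq K$ and $\dim(H'/H)=1$. By~\eqref{eq:progress}, $q(H')\leq q'-1$. The claim follows by induction.

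$(c)$ If $q'\leq3q/4$, the bound is immediate. Otherwise, condition each of $p_1,\dots,p_{k_0}$ on a coset of $K$. After translating, apply Theorem~\ref{thm:sums2} in $K/H$, with $m=2q'$ and $h=q'$, and then average over the cosets. This expresses $U_H*p_1*\dots*p_{k_0}$ as a main part plus an error.

The main part is a combination of translates of distributions $U_{H'}$ with $H\leq H'\leq K$ and $\dim(H'/H)\geq q'/2$. By~\eqref{eq:progress}, $q(H')\leq3q/4$. The coefficients have $\ell_1$-norm at most $2^{8q/R}$, and at most $1$ if $R\geq4q$.

The error is a nonnegative $H$-invariant measure of mass at most $2^{-20q'}$. By $(a)$, it contributes at most $2^{-17q'}\leq2^{-12q}$. Convolving both parts with the remaining $k$ distributions gives the bound.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:channels}]
Since $q(\{0\})=n$, it suffices to bound $N(n,k)$. Let $c=1/(C_1+2)$, $R=2^{k^c}$ and $t=\lfloor k/2\rfloor$, and let $k_0$ be as in Lemma~\ref{lem:rec}$(c)$. For $k$ above a universal constant,
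$$
R\geq4,\qquad t\geq m_0,\qquad3k_0\log R\leq k/2.
$$
For smaller $k$ and a large enough $C$, the first claim follows from Lemma~\ref{lem:rec}$(a)$ and the second is vacuous.

Apply Lemma~\ref{lem:rec}$(c)$ at $q_i=(3/4)^in$, for $i=0,1,\dots$, as long as $q_i>\max(t,n/R)$. There are at most $3\log R$ such rounds, so at least $t$ channels remain afterwards. By Lemma~\ref{lem:rec}$(a)$ and $(b)$, the remaining term is at most $N(\max(t,n/R),t)\leq8^{n/R}$. Over all rounds we have $\sum_iq_i\leq4n$ and $\sum_i2^{-12q_i}\leq2^{1-12t}\leq8^{-k}$. Therefore
$$
N(n,k)\leq2^{32n/R}\big(8^{n/R}+8^{-k}\big)\leq2^{35n/R}(1+8^{-k}),
$$
which proves the first claim.

If $k\geq(\log4n)^{1/c}$, then $R\geq4n$. Every factor $2^{8q_i/R}$ can then be dropped, and the remaining term is $N(t,t)=1$. So $N(n,k)\leq1+8^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:conv}, the convolution is the image of $\rho_1$ under $(k-1)/2$ PPT Pauli channels. Each stabilizer measurement channel sends $\rho_1$ to a stabilizer mixture. So the robustness is at most $N(n,(k-1)/2)$. Both claims now follow from the bounds just proved, after adjusting $c$ and $C$. For the second, note that $8^{-(k-1)/2}\leq2^{-k}$ when $k\geq3$.
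\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
Write $\rho^{\boxtimes k}=\sum_jc_j\phi_j$, with pure stabilizer states $\phi_j$ and $b=\sum_j|c_j|\leq1+2^{-k}$. Item $(i)$ is the triangle inequality.

Sample $j$ with probability $|c_j|/b$, and set $Y(x)=b\,\mathrm{sgn}(c_j)\,a_{\phi_j}(x)$. Then $|Y(x)|\leq2$ and $\Exp Y(x)=a_\rho(x)^k$. Moreover, $Y(x)\neq0$ only if $W_x$ or $-W_x$ stabilizes $\phi_j$. If $|a_\rho(x)|\geq\varepsilon$, this event has probability at least $\varepsilon^k/2$. So $\lceil4n\varepsilon^{-k}\rceil$ independent samples all miss $x$ with probability less than $4^{-n}$. A union bound gives $(ii)$.

By Hoeffding's inequality and a union bound, some list of $O(n(2/\varepsilon)^{2k})$ samples has empirical mean within $(\varepsilon/2)^k$ of $a_\rho(x)^k$ for every $x$. Store $b$, and store the sign and the stabilizer generators of each sample. Each $a_{\phi_j}(x)$ can be computed from these by Gaussian elimination. Since $k$ is odd, $|y^{1/k}-z^{1/k}|\leq2^{1-1/k}|y-z|^{1/k}$ for all real $y,z$. So the $k$th root of the empirical mean is within $2^{-1/k}\varepsilon$ of $a_\rho(x)$, which leaves room for rounding. This gives $(iii)$.
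\end{proof}

\begin{thebibliography}{BCDG26}\small
\bibitem[ASSV24]{ASSV} E.~Abbe, C.~Sandon, V.~Shashkov, M.~Viazovska. Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity. Preprint, 2024.
\bibitem[Ar{\i}09]{Ari} E.~Ar{\i}kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem[AD25]{AD} S.~Arunachalam, A.~Dutt. Polynomial-time tolerant testing stabilizer states. \emph{STOC}, 2025. arXiv:2408.06289.
\bibitem[BvDH25]{BvDH} Z.~Bao, P.~van Dordrecht, J.~Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. \emph{STOC}, 2025.
\bibitem[BG08]{BG} J.~Bourgain, A.~Gamburd. Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\FF_p)$. \emph{Ann. of Math.}, 2008.
\bibitem[BCDG26]{BCDG} J.~Bri\"et, D.~Castro-Silva, A.~Dutt, T.~Gur. Additive combinatorics and quantum information theory. arXiv:2612.18993.
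\bibitem[BGJ23a]{BGJ1} K.~Bu, W.~Gu, A.~Jaffe. Quantum entropy and central limit theorem. \emph{PNAS}, 2023.
\bibitem[BGJ23b]{BGJ2} K.~Bu, W.~Gu, A.~Jaffe. Stabilizer testing and magic entropy via quantum Fourier analysis. arXiv:2306.09292.
\bibitem[CL22]{CL} E.~Chattopadhyay, J.-J.~Liao. Extractors for sum of two sources. \emph{STOC}, 2022. arXiv:2110.12652.
\bibitem[CG88]{CG} B.~Chor, O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 1988.
\bibitem[EZ12]{EZ} C.~Even-Zohar. On sums of generating sets in $\mathbb{Z}_2^n$. \emph{Combin. Probab. Comput.}, 2012.
\bibitem[FCY+04]{FCY} D.~Fattal, T.~Cubitt, Y.~Yamamoto, S.~Bravyi, I.~Chuang. Entanglement in the stabilizer formalism. arXiv:quant-ph/0406168.
\bibitem[Fei26]{Fei} Y.~Fei. Improved almost-periodicity bounds and the Bogolyubov--Ruzsa lemma. arXiv:2611.38354.
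\bibitem[GMT06]{GMT} S.~Goel, R.~Montenegro, P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.}, 2006.
\bibitem[GPW17]{GPW} M.~G\"o\"os, T.~Pitassi, T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem[GGMT25]{GGMT} W.~T.~Gowers, B.~Green, F.~Manners, T.~Tao. On a conjecture of Marton. \emph{Ann. of Math.}, 2025. arXiv:2311.05762.
\bibitem[HKL26]{HKL} K.~Hosseini, Z.~Kelley, S.~Lovett. Improvements and barriers on the Bogolyubov--Ruzsa theorem. arXiv:2612.03344.
\bibitem[HC17]{HC} M.~Howard, E.~Campbell. Application of a resource theory for magic states to fault-tolerant quantum computing. \emph{Phys. Rev. Lett.}, 2017.
\bibitem[KMP18]{KMP} M.~Kennedy, N.~Manor, V.~Paulsen. Composition of PPT maps. \emph{Quantum Inf. Comput.}, 2018.
\bibitem[KGKB25]{KGKB} R.~King, D.~Gosset, R.~Kothari, R.~Babbush. Triply efficient shadow tomography. \emph{PRX Quantum}, 2025. arXiv:2404.19211.
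\bibitem[LEE27]{LEE} Low-error extractors. arXiv:2612.49346.
\bibitem[MT25]{MT} S.~Mehraban, M.~Tahmasbi. Improved bounds for testing low stabilizer complexity states. \emph{STOC}, 2025.
\bibitem[PRS26]{PRS} J.~Polcyn, C.~Reiher, T.~Schoen. The last Schoen theorem. arXiv:2612.02101.
\bibitem[RJP18]{RJP} M.~Rahaman, S.~Jaques, V.~Paulsen. Eventually entanglement breaking maps. \emph{J. Math. Phys.}, 2018.
\bibitem[San12]{San} T.~Sanders. On the Bogolyubov--Ruzsa lemma. \emph{Anal. PDE}, 2012.
\bibitem[SLH26]{SLH} J.~Stempin, S.~Llorens, F.~Huber. Counterexamples to the fractional coloring conjecture for triply efficient shadow tomography. arXiv:2608.20113.
\end{thebibliography}

\appendix
\section{The conjecture of Arunachalam and Dutt}\label{app}
For $A\subseteq\FF_2^{2n}$, let $\nac(A)$ be the size of a largest pairwise anticommuting subset of $A$. Arunachalam and Dutt~\cite{AD} conjectured that if $|A|\geq2^n/K$ and $|A+A|\leq K|A|$, then $\nac(A+A)\leq\poly(K,\nac(A))$. This holds with a linear bound, and without the assumption on $|A|$.

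\begin{theorem}
If $A\subseteq\FF_2^{2n}$ is nonempty and $|A+A|\leq K|A|$, then $\nac(A+A)\leq4\,\nac(A)+O(K)$.
\end{theorem}
\begin{proof}
By the Freiman--Ruzsa theorem in the form of~\cite{EZ}, $A$ lies in an affine subspace of size at most $2^{O(K)}|A|$. So its linear span $V$ also has size at most $2^{O(K)}|A|$. Commutation in $V$ depends only on images in the symplectic space $V/(V\cap V^\perp)$. Let $2r$ be the dimension of this space. It contains at most $2r+1$ pairwise anticommuting vectors, so $\nac(A+A)\leq2r+1$.

The image $B$ of $A$ in this space has size at least $2^{2r-O(K)}$. The $4^r\times4^r$ matrix with entries $(-1)^{[x,y]}$ has operator norm $2^r$. So whenever $|B|\geq2^{r+1}$,
$$
\sum_{x,y\in B}(-1)^{[x,y]}\leq2^r|B|\leq|B|^2/2,
$$
and some $x\in B$ anticommutes with at least a quarter of $B$. Record $x$, replace $B$ by those elements, and repeat. The recorded elements anticommute pairwise, and there are at least $(r-O(K))/2$ of them. Hence $r\leq2\,\nac(A)+O(K)$.
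\end{proof}

\end{document}
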